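# Tight Worst-Case Bounds for Price Discovery under Realized-Span Fees

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction market that charges more than the exact Bregman fee absorbs a forecast through repeated trades. SpanPM is such a market: it caps the span of each trade and scales a local-curvature fee by the realized span. Chen et al. (2026) proved that best responses to a common interior belief converge under SpanPM, eventually quadratically. We determine how far this guarantee can be strengthened over their class of curvature-stable cost functions, with trade size measured by span.

With initial distance $R$ from consensus and cap $\tau$, the fraction of the available profit left after $t$ trades is at most $(R+\tau)/(R+(t+1)\tau)$. The order $1/t$ is optimal for every fixed $R\in(0,\tau]$, although the exact fee would then reach consensus in one trade. For each horizon $T$, we construct a market with $O(\log^2T)$ outcomes that attains this order up to time $T$. A second construction leaves a fraction $T^{-O(1)}$ after $T$ trades with only $O(\log\log T)$ outcomes, and this many outcomes are necessary. The softmax market, in contrast, converges geometrically at a dimension-free rate.

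## 1 Introduction

Prediction markets combine forecasts by letting each forecaster trade against a posted price (Hanson, 2003). A cost-function market maker charges the exact Bregman fee, and a single trader then moves the price to her belief (Abernethy et al., 2013). Larger fees protect the market maker but spread this move over several trades (Nueve and Waggoner, 2025).

SpanPM (Chen et al., 2026) is designed to make this sacrifice small. Its fee exceeds the exact fee by a factor that tends to one for small trades, and its best responses approach Newton steps. Its convergence theorem has no global rate, however, and does not say when the quadratic regime begins. It is natural to expect a few trades to suffice when the market starts within one capped trade of consensus.

**An arbitrarily small overcharge can turn one trade into doubly exponentially many.** A best response stops slightly short of consensus. The remaining mispricing can make it profitable to push other securities away from their consensus positions. Such pushes are nearly free, because they need not enlarge the span of the trade. When the displaced securities return, they displace others still further. We show that this process can make convergence as slow as the general upper bounds allow.

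Our contributions, for traders with a common interior belief, are:

- We prove a global $O(1/t)$ rate for every regular curvature-stable cost function, and a geometric rate for softmax.
- We prove a matching $\Omega(1/t)$ lower bound up to any horizon, from any fixed positive distance within the cap. The market depends on the horizon and the distance. Its worst-case loss can be made logarithmic in the horizon.
- We show that, from such a start, polynomially slow convergence can last $2^{2^{\Theta(d)}}$ trades with $d$ outcomes, and no longer.

## 2 Preliminaries

**Market and cost functions.** There are $d\ge2$ outcomes. A trade $r\in\mathbb R^d$ moves the inventory from $q$ to $q+r$, and the price is $p_q=\nabla C(q)$. The span $s(r)=\max_i r_i-\min_i r_i$ is a norm on $E=\mathbf 1^\perp$. We call $C$ *regular* if it meets the assumptions of Chen et al.:

- $C$ is convex and $C^3$, with $C(q+\alpha\mathbf 1)=C(q)+\alpha$.
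- $\nabla^2C$ is positive definite on $E$, and $\nabla C$ maps $E$ diffeomorphically onto the interior of the simplex.
- $C-\langle\mu,\cdot\rangle$ is coercive on $E$ for every interior belief $\mu$.

The *worst-case loss* from $q_0$ is $\sup_q\{\max_i(q-q_0)_i-C(q)+C(q_0)\}$. It bounds the market maker's loss under any fee that is at least the Bregman fee $D_C(q+r,q)=C(q+r)-C(q)-\langle p_q,r\rangle$.

**Curvature stability.** $C$ is *$\kappa$-stable* if $\nabla^2C(q+u)\preceq e^{\kappa s(u)}\nabla^2C(q)$ for all $q,u$. Let $\omega^\pm(a)=(e^{\pm a}-1\mp a)/a^2$. Chen et al. show that, with $H=\nabla^2C(q)$,

$$\omega^-(\kappa s(r))\,r^\top Hr\;\le\; D_C(q+r,q)\;\le\;\omega^+(\kappa s(r))\,r^\top Hr. \tag{1}$$

**SpanPM.** The mechanism accepts trades with $s(r)\le\tau$ and charges $\langle p_q,r\rangle$ plus the right side of (1). Throughout, $0<\kappa\tau\le A^\star$, where $A^\star\approx1.256$ solves $e^A=1+2A$. The fee is at most $\omega^+(\kappa\tau)/\omega^-(\kappa\tau)$ times the exact fee, a factor that tends to one as $\kappa\tau\to0$.

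A *run* is a sequence $q_{t+1}=q_t+r_t$ in which each $r_t$ globally maximizes expected profit under a fixed interior belief $\mu$. Ties may be broken arbitrarily. We write $p_t=p_{q_t}$.

**Measuring progress.** Let $\nabla C(q^\star)=\mu$ and $R=s(q_0-q^\star)$. The *gap* $\delta(q)=D_C(q,q^\star)$ is the expected profit still available at exact fees. Write $\delta_t=\delta(q_t)$. By (1), each trade lowers the gap by at least the trader's expected profit. By convexity,

$$\delta(q)\le\tfrac12\|p_q-\mu\|_1\,s(q-q^\star). \tag{2}$$

If $R\le\tau$, the exact fee under the same cap gives $\delta_1=0$.

## 3 Global Price Discovery

**Overview.** Each best response removes a share of the gap that depends on the current distance to consensus. The rate therefore depends on whether that distance can grow. All proofs are in the appendix.

### 3.1 A Rate for Every Stable Market

**Theorem 1 (Global rate).** *If $C$ is regular and $\kappa$-stable, every run satisfies*

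$$\delta_t\le\frac{R+\tau}{R+(t+1)\tau}\,\delta_0 .$$

The proof allows every trade to move the market a full cap further from consensus. Section 4 shows that this pessimism costs only a constant factor.

### 3.2 The Softmax Market

**Proposition 1 (Geometric rate for softmax).** *Let $C(q)=L^{-1}\log\sum_ie^{Lq_i}$ and $\kappa=2L$. Along every run, $s(q_t-q^\star)$ is nonincreasing and*

$$\delta_t\le\Bigl(1-\frac{\tau}{R+2\tau}\Bigr)^t\delta_0 .$$

This is the market used in the experiments of Chen et al. Its good behavior relies on a monotonicity that curvature stability alone does not provide.

## 4 Slow Price Discovery

**Overview.** We first show that pricing the realized span forces traders to undershoot. We then amplify the undershoot and determine how long the resulting slow phase can last.

### 4.1 The Residual Left by a Best Response

**Proposition 2 (Undershoot).** *Let $C$ be regular and $(\kappa/400)$-stable. A best response $r$ at distance $X=s(q-q^\star)>0$ satisfies*

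$$w\,s(r)\le X-\frac{\kappa\min(X,\tau)^2}{200},\qquad w=2\omega^+(\kappa s(r)).$$

A trader's marginal incentives are the linearized prices at $q+wr$. With a constant multiplier and a quadratic cost, this point would be the consensus state whenever the cap is inactive. A multiplier that grows with the span keeps it a definite distance away.

### 4.2 Optimality of the Global Rate

**Theorem 2 (Matching lower bound).** *Fix $\kappa$, $\tau$ and $R\in(0,\tau]$. There is a constant $K$ with the following property. For all $T\ge3$ and $\varepsilon,\eta\in(0,1]$, there are a regular $\kappa$-stable cost function on $d\le K\eta^{-1}\log T$ outcomes, an interior belief, and an initial state at distance $R$, such that $\delta_0\le K\varepsilon$ and every run satisfies*

$$\delta_t\ge\frac{\varepsilon}{K(t+1)^{1+\eta}},\qquad \|p_t-\mu\|_1\ge\frac{\varepsilon}{K(t+1)^{2+\eta}}\qquad(0\le t\le T).$$

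*The worst-case loss is at most $K(\varepsilon T+\log(dT/\varepsilon))$.*

Taking $\eta=1/\log T$ gives $\delta_t=\Omega(\delta_0/(t+1))$ with $O(\log^2T)$ outcomes, which matches Theorem 1.

Taking $\eta=1$ and $\varepsilon=1/T$ makes both the dimension and the loss $O(\log T)$, while the price error after $T$ trades is $\Omega(T^{-4})$. Hence the number of trades needed for price error $\alpha$ is not bounded by any polynomial in the dimension, the loss and $\log(1/\alpha)$.

The construction is a chain of long–short positions in which each position pushes the next one outward. As the earlier positions return, later ones carry the gap. At distance $X$ from consensus, the positions carrying it have weight about $X^{-2}$, so the gap is about $1/X$.

### 4.3 Duration of the Slow Phase

The chain uses each position once. Reusing outcomes along nearly orthogonal directions saves another exponential in the dimension.

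**Theorem 3 (A doubly exponential slow phase).** *Fix $\kappa$, $\tau$ and $R\in(0,\tau]$. There is a constant $K$ with the following property. For all large $T$, there are a regular $\kappa$-stable cost function with finite worst-case loss on $d\le K\log\log T$ outcomes, an interior belief, and an initial state at distance $R$, such that every run satisfies*

$$\delta_T\ge T^{-K}\delta_0,\qquad\|p_T-\mu\|_1\ge T^{-K}.$$

**Theorem 4 (No longer slow phase is possible).** *Let $C$ be regular and $\kappa$-stable, let $R>0$, and put $N=\lceil R/\tau\rceil$. For every integer $k\ge1$, every run satisfies*

$$\delta_t\le(t/N)^{-k}\delta_0\qquad\text{whenever }t\ge N\cdot2^{2^{11kd}}.$$

Thus the dimension in Theorem 3 is optimal up to a constant factor.

## 5 Related Work

Frongillo and Reid (2015) analyze trading as a descent method, and Nueve and Waggoner (2025) design a fee that induces gradient descent. Chen et al. (2026) introduce SpanPM and prove convergence with a local quadratic rate. Their stability condition is a form of generalized self-concordance (Bach, 2010; Sun and Tran-Dinh, 2019).

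For stable Hessians, trust-region Newton methods converge geometrically at a rate governed by the radius of the initial *sublevel set* (Cohen et al., 2017; Karimireddy et al., 2018). Cohen et al. add a regularizer to control this radius. Theorem 1 adapts their argument of stepping toward a comparison point, with constants that give the exact exponent. Theorem 2 shows that, for SpanPM, the radius cannot be replaced by the initial distance.

Exact minimization over Euclidean balls terminates in $\lceil R^2/\tau^2\rceil$ steps (Gruntkowska et al., 2025), and this order is tight (Richtárik and Li, 2026). For other norms, Gruntkowska and Richtárik (2025) prove a one-step contraction in terms of the current distance and show by example that this distance can increase. Richtárik and Qian (2026) give related examples for gradient steps. Our constructions sustain such an increase over the whole horizon, from starts where exact ball minimization needs one step. Chaining coordinates at decreasing scales to mislead a greedy method goes back to Klee and Minty (1972).

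## 6 Conclusion

Over curvature-stable markets, the worst-case rate of SpanPM is $\Theta(1/t)$, even when one exact-fee trade would reach consensus. Polynomially slow convergence can last doubly exponentially long in the number of outcomes, and no longer. Faster uniform guarantees require more structure, such as that of softmax.

## Limitations

The results concern the span gauge and myopic traders with a common belief. The hard markets depend on $T$ and $R$, so they are consistent with eventual quadratic convergence in each fixed market. They are $(\kappa/400)$-stable, so the fee uses a valid but conservative $\kappa$. We do not treat the case where $\kappa$ must be the smallest valid constant. The constants are large, and the exponent in Theorem 3 is not optimized.

## A Additional Preliminaries

**Normalization.** Replacing $C(q)$ by $C(\tau q)/\tau$ preserves prices and divides trades, gaps and losses by $\tau$. We therefore take $\tau=1$ and $\kappa\le A^\star$. For a best response $r$ at $q$, write

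$$s=s(r),\qquad H=\nabla^2C(q),\qquad w=2\omega^+(\kappa s),\qquad m=p_q-\mu+wHr .$$

Since $\omega^+$ is increasing and $\omega^+(A^\star)=1/A^\star$, we have $1\le w<2$.

**Lemma 1.** *We have $\langle m,r'-r\rangle\ge0$ whenever $s(r')\le s$. In particular, $m_i<0$ implies $r_i=\max r$, and $m_i>0$ implies $r_i=\min r$.*

*Proof.* On the convex set $\{s(r')\le s\}$, the quadratic $\langle p_q-\mu,r'\rangle+\frac w2r'^\top Hr'$ is at least the trader's negative profit, with equality at $r$. So $r$ minimizes it there, which gives the inequality. For the last claim, move $r_i$ within $[\min r,\max r]$. ∎

### A.1 Proof of Proposition 2

If $X\ge3$ then $X-ws\ge1$, and if $s\le X/4$ then $X-ws\ge X/2$. Both bounds suffice, so assume $X<3$ and $s>X/4$. Work on $E$ with the inner product and norm defined by $H$.

Let $z=q^\star-q$ and $\tilde z=H^{-1}(\mu-p_q)=H^{-1}\bar Hz$, where $\bar H$ is the average Hessian on the segment from $q$ to $q^\star$. The operator $H^{-1}\bar H$ is self-adjoint with spectrum in $[e^{-\kappa X/400},e^{\kappa X/400}]$. Hence

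$$\|z-\tilde z\|\le\beta\|\tilde z\|,\qquad \beta=e^{\kappa X/400}-1\le\kappa s/50 .$$

Put $v=\tilde z-wr$, so that $m=-Hv$, and put $b=\kappa s\,(\omega^+)'(\kappa s)\ge\kappa s/6$. Shrinking $r$ cannot raise the profit. Differentiating in the scale of $r$ gives $\langle v,r\rangle\ge b\|r\|^2>0$, so $\|v\|\ge b\|r\|$. Therefore

$$\|z-\tilde z\|\le\beta(1+2/b)\|v\|\le\|v\|/2 .$$

Lemma 1 with $r'=(s/X)z$ gives $\langle v,z\rangle\le(X/s)\langle v,r\rangle$. Substituting $z=v+wr+(z-\tilde z)$,

$$(X/s-w)\langle v,r\rangle\ge\tfrac12\|v\|^2\ge\tfrac b2\langle v,r\rangle .$$

So $X-ws\ge\kappa s^2/12\ge\kappa X^2/192$. ∎

## B Proofs of the Upper Bounds

**Lemma 2.** *Let $\bar q$ be any state and $X=s(q_t-\bar q)$. For every $k\ge0$,*

$$(\delta_{t+k}-\delta(\bar q))_+\le\frac{X+1}{X+k+1}\,(\delta_t-\delta(\bar q))_+ .$$

*Proof.* First take $k=1$. The gap never increases, so assume $\delta_t>\delta(\bar q)$. Put $v=(\bar q-q_t)/X$, $g=\langle\mu-p_t,v\rangle$ and $h=v^\top Hv$. By (1),

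$$\delta_t-\delta(\bar q)\le X\bigl(g-hX\omega^-(\kappa X)\bigr).$$

The admissible trade $uv$ with $u=X/(X+2)$ earns at least $u(g-hu/A^\star)$.

We have $\omega^-(a)\ge1/(a+2)$, because $(a+2)e^{-a}+a-2$ vanishes at $0$ and is nondecreasing. Hence $X\omega^-(\kappa X)\ge X/(\kappa X+2)\ge u/A^\star$. The best response therefore earns at least $(\delta_t-\delta(\bar q))/(X+2)$, which proves the case $k=1$.

After $i$ more trades the distance to $\bar q$ is at most $X+i$. The factors $(X+i+1)/(X+i+2)$ telescope. ∎

### B.1 Proof of Theorem 1

Apply Lemma 2 at time $0$ with $\bar q=q^\star$. ∎

### B.2 Proof of Proposition 1

Write $p=p_q$ and shift $r$ so that $\langle p,r\rangle=0$. Then $|r_i|\le s$ and $m_i=p_i(1+wLr_i)-\mu_i$. Comparing power series gives $w\ge(e^{Ls}-1)/(Ls)$. By Lemma 1:

- If $r_i>0$, then $m_i\le0$, so $\mu_i/p_i\ge1+wLr_i\ge e^{Lr_i}$.
- If $r_i<0$, then $m_i\ge0$, so $\mu_i/p_i\le1+wLr_i\le e^{Lr_i}$.

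Thus $r_i$ lies between $0$ and $z_i=L^{-1}\log(\mu_i/p_i)$. Since $\min z\le0\le\max z$, we get $s(z-r)\le s(z)$. The vector $z$ equals $q^\star-q$ up to a multiple of $\mathbf 1$, so the distance never increases. Now apply Lemma 2 with $k=1$ at each step. ∎

### B.3 Proof of Theorem 4

Put $t_j=2^jN$ and $z_j=(q_{t_j}-q^\star)/t_j$, viewed in $E$. Then $s(z_j)\le2$. Let $b=4k+2$ and $\epsilon=2^{-b}$. By the usual volume bound, at most $(1+8/\epsilon)^{d-1}$ span balls of diameter $\epsilon$ cover the ball of radius 2. Assign each $z_j$ to one of them.

Call $i$ *good* if $i\ge b$ and some $z_j$ with $j\ge i+b$ is assigned to the same ball as $z_i$. At most $b+b(1+8/\epsilon)^{d-1}\le2^{(b+4)d}$ indices are not good.

For a good $i$, set $\bar q=q^\star+t_iz_j$. Convexity gives $\delta(\bar q)\le(t_i/t_j)\delta_{t_j}\le\epsilon\delta_{t_i}$, and $s(q_{t_i}-\bar q)\le\epsilon t_i$. Lemma 2 over the next $t_i$ trades yields

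$$\delta_{t_{i+1}}\le\Bigl(\epsilon+\frac{\epsilon t_i+1}{t_i}\Bigr)\delta_{t_i}\le3\epsilon\,\delta_{t_i}\le2^{-4k}\delta_{t_i}.$$

Let $t_J\le t<t_{J+1}$. Then $J\ge2^{11kd}\ge2\cdot2^{(b+4)d}$, so at least half of the indices below $J$ are good. Hence $\delta_t\le2^{-2kJ}\delta_0\le(t/N)^{-k}\delta_0$. ∎

## C Markets with a Prescribed Gap

Fix $\Lambda=2400/\kappa$. A *profile* is a smooth convex $f:\mathbb R\to\mathbb R$ with

$$f(0)=f'(0)=0,\qquad |f'|\le1,\qquad f''\le1/\Lambda,\qquad |f'''|\le2f''/\Lambda .$$

For $\varepsilon\in(0,1]$, a *gadget* is a finite sum $F(q)=\sum_jc_jf_j(y_j(q))$ of profiles. We require $c_j>0$, $\sum_jc_j\le\varepsilon/4$, and $y_j(q)=\langle a_j,q\rangle$ with $a_j\in E$ and $\|a_j\|_1\le4$. In particular, $|y_j(r)|\le2s(r)$.

Fix an outcome $i_0$, a bound $M$ and a tolerance $\xi\in(0,1)$. Call $q$ *covered* if $s(q)\le M$ and either $\varepsilon=1$ or $q_{i_0}=\max q$.

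**Lemma 3.** *For every gadget there is a regular $(\kappa/400)$-stable $C$ whose worst-case loss from $q_0$ is at most $s(q_0)+\varepsilon M+\Lambda\log(2d/\xi)$. With $\mu=\nabla C(0)$, every covered $q$ and every best response $r$ at $q$ satisfy*

$$|\delta(q)-F(q)|\le\xi(\Lambda+M),\qquad \|m-\nabla F(q)-w\nabla^2F(q)r\|_\infty\le3\xi .$$

*Proof.* Put $\nu_i=\sum_jc_j|a_{j,i}|$ for $i\ne i_0$, and choose $\nu_{i_0}\ge1-\varepsilon$ so that $\nu$ sums to one. With $\Gamma=\varepsilon M+\Lambda\log(d/\xi)$, define

$$G_0(q)=\langle\nu,q\rangle+F(q),\qquad G_i(q)=q_i-\Gamma,\qquad C=\Lambda\log\sum_{k=0}^de^{G_k/\Lambda}.$$

Each $\nabla G_k$ is a probability vector. With weights $\pi_k\propto e^{G_k/\Lambda}$, we have $\nabla C=\sum_k\pi_k\nabla G_k$ and

$$\nabla^2C[u,v]=\pi_0\nabla^2F[u,v]+\Lambda^{-1}\operatorname{Cov}_\pi(\nabla G_k[u],\nabla G_k[v]). \tag{3}$$

*Regularity and loss.* $C$ is smooth and translation invariant, has positive gradient, and by (3) has positive definite Hessian on $E$. The bound $C\ge\max q-\Gamma$ gives coercivity. So each interior belief is attained exactly once on $E$, and the inverse function theorem gives the diffeomorphism. The same bound shows that the loss is at most $\Gamma+s(q_0)+C(0)$, where $C(0)\le\Lambda\log2$.

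*Stability.* Let $s(u)=1$, so that $\nabla^2F[u,u]\le1/\Lambda$. Differentiating $\nabla^2C[v,v]$ along $u$ gives three contributions.

- The change of weights contributes at most $\nabla^2C[v,v]/\Lambda$, since $|\partial_u\log\pi_k|\le1/\Lambda$.
- The term $\pi_0\nabla^3F[u,v,v]$ contributes at most $4\nabla^2C[v,v]/\Lambda$.
- The term $2\Lambda^{-1}\pi_0(\nabla G_0[v]-\nabla C[v])\nabla^2F[u,v]$ contributes at most $\nabla^2C[v,v]/\Lambda$. This follows from $\nabla^2F[u,v]^2\le\nabla^2F[v,v]/\Lambda$ and the AM–GM inequality.

Integrating gives stability with constant $6/\Lambda=\kappa/400$.

*Approximation.* At a covered state, including $0$, we have $G_0\ge\max q-\varepsilon M$. Hence $1-\pi_0\le\xi$ and $0\le C-G_0\le\Lambda\xi$. Also, $\nabla C-\nabla G_0$ is $1-\pi_0$ times a difference of probability vectors. The first estimate follows from

$$\delta(q)-F(q)=(C-G_0)(q)-(C-G_0)(0)+\langle\nu-\mu,q\rangle .$$

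For the second, the gradient errors at $q$ and at $0$ are each at most $\xi$ per coordinate. By (3), $\|(\nabla^2C-\nabla^2F)r\|_\infty\le2\xi/\Lambda$. ∎

**Positions and forces.** We group the outcomes into disjoint pairs. The *position* of a pair $(i,i')$ is $x(q)=q_i-q_{i'}$, and every $y_j$ below is a linear combination of positions. In a given step, define the *slope* of term $j$ and the *force* on a position $x$ by

$$\sigma_j=f_j'(y_j(q))+wf_j''(y_j(q))\,y_j(r),\qquad \mathrm{force}(x)=-\sum_jc_j\sigma_j\frac{\partial y_j}{\partial x}.$$

Always $|x(r)|\le s$. At a covered state, Lemmas 1 and 3 give

$$|\mathrm{force}(x)|>3\xi\quad\Longrightarrow\quad x(r)=s\cdot\operatorname{sign}(\mathrm{force}(x)). \tag{4}$$

We track runs by their *height* $X_t=R+\sum_{i<t}s(r_i)$. Here $q^\star=0$ and $R\le1$, so $s(q_t)\le X_t\le t+1$.

**The basic profile.** Let $\psi(y)=\Lambda\log\cosh(y/\Lambda)$, so that $|y|-\Lambda\le\psi(y)\le|y|$. A term with this profile has the following properties.

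- **(P1)** $|\sigma|\le1$, because $\psi''\le2(1-|\psi'|)/\Lambda$.
- **(P2)** If $y(q)\ge w|y(r)|$, then $\sigma\ge\psi'(y(q)-w|y(r)|)$, because $\psi'$ is concave on $[0,\infty)$. The mirrored statement holds for negative $y(q)$.
- **(P3)** For $X\ge0$, the map $h\mapsto\psi'(hX)+whs\,\psi''(hX)$ is nondecreasing on $[0,1]$. Its derivative is at least $X\psi''(hX)(1-4/\Lambda)$.

## D Proofs of the Lower Bounds

From now on, $K$ denotes constants that depend only on $\kappa$ and $R$.

### D.1 The Chain

Fix $\varepsilon,\eta\in(0,1]$ and a target height $\bar X\ge3$. Let $\gamma=\kappa R^2/200$. Choose a constant $N_0\ge256$ such that, for all $x\ge N_0$,

$$\psi'(\sqrt x)\ge1-\frac1{2\sqrt x},\qquad (4x)^{-1/4}x\ge\Lambda .$$

Let $n_0$ be the least integer with $R+n_0\gamma/4\ge N_0$, and put $Z_j=R+j\gamma/4$ for $j\le n_0$. For $j<n_0$, set

$$\lambda_j=\frac{\gamma}{8Z_{n_0}},\qquad c_{j+1}=\tfrac12\psi'(\gamma/4)\lambda_jc_j .$$

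For $j\ge n_0$, set $h_j=\max(\eta/14,Z_j^{-1/4})\le1/4$ and

$$Z_{j+1}=(1+h_j)Z_j,\qquad\lambda_j=1-2h_j,\qquad c_{j+1}=(1-h_j^2)\lambda_jc_j .$$

The sequence $\lambda_j$ is nondecreasing. Let $n>n_0$ be least with $Z_n>4\bar X$. Then $n\le K\eta^{-1}\log\bar X$ and $Z_n\le K\bar X$. The *chain* on positions $x_0,\dots,x_n$ is

$$F=\sum_{j<n}c_j\psi(y_j),\qquad y_j=x_j-\lambda_jx_{j+1},$$

where $c_0$ is chosen so that $\sum_{j<n}c_j=\varepsilon/8$. Initially, the first outcome of each chain pair has inventory $R$ and every other outcome has inventory $0$. Let $i_0$ be the first outcome of pair $n$.

**Weights.** For $j\ge n_0$,

$$\frac{c_{j+1}Z_{j+1}^2}{c_jZ_j^2}=(1-h_j^2)(1-3h_j^2-2h_j^3)\in[e^{-7h_j^2},1].$$

The upper bound and $Z_{j+1}-Z_j\ge1$ give $\sum_jc_j\le Kc_{n_0}$, so $c_{n_0}\ge\varepsilon/K$. Next,

$$h_i\le2\log(Z_{i+1}/Z_i),\qquad h_iZ_i^{-1/4}\le8\bigl(Z_i^{-1/4}-Z_{i+1}^{-1/4}\bigr).$$

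Hence $\sum_{n_0\le i<j}h_i^2\le\frac\eta7\log Z_j+2$. It follows that

$$c_j\ge\frac{\varepsilon}{KZ_j^{2+\eta}}\qquad(0\le j\le n). \tag{5}$$

Put $\underline\sigma_j=\psi'(\gamma/4)$ for $j<n_0$ and $\underline\sigma_j=1-h_j^2/2$ otherwise. By (5) and $h_j\ge Z_j^{-1/4}$, there is a margin $\Delta=\varepsilon/(K\bar X^4)$ such that, for all $j<n$,

$$\lambda_jc_j\underline\sigma_j-c_{j+1}\ge\Delta,\qquad(\lambda_jc_j-c_{j+1})\,\psi'((1-\lambda_j)R)\ge\Delta. \tag{6}$$

**Lemma 4.** *Apply Lemma 3, with $M\ge\bar X$, to a gadget containing the chain. Suppose that $3\xi$ plus the absolute force of all other terms on any $x_j$ is always less than $\Delta$. Then, while $X_t\le\bar X$, we have $x_j(q_t)=X_t$ for every $j$ with $Z_j>X_t$.*

*Proof.* Since $x_j(q_t)\le X_t$, it suffices to prove by induction that

$$x_j(q_t)\ge\min(X_t,\,2Z_j-X_t)\qquad(0\le j\le n). \tag{7}$$

This holds at $t=0$. Assume it at a state $q$ of height $X\le\bar X$, and let $Z_j\le X<Z_{j+1}$. Then $x_i(q)=X$ for all $i>j$. In particular $s(q)=x_n(q)=X$, so $q$ is covered, and Proposition 2 gives $X-ws\ge\gamma$.

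For $i\le j$, the bound $x_i(r)\ge-s$ preserves (7). It remains to show that $x_i(r)=s$ for all $i>j$.

*The position $x_{j+1}$.* If $j<n_0$, then $x_j(q)\ge X-\gamma/2$, so

$$y_j(q)-w|y_j(r)|\ge X-ws-\gamma/2-\lambda_j(X+ws)\ge\gamma/4 .$$

If $j\ge n_0$, then

$$y_j(q)\ge2Z_j-(1+\lambda_j)Z_{j+1}=2h_j^2Z_j\ge2\sqrt{Z_j},$$

so $y_j(q)-w|y_j(r)|\ge\sqrt{Z_j}$. In both cases (P2) gives $\sigma_j\ge\underline\sigma_j$.

The chain's force on $x_i$ is $\lambda_{i-1}c_{i-1}\sigma_{i-1}-c_i\sigma_i$, where $\sigma_n=0$. By (P1) and (6), its force on $x_{j+1}$ is at least $\Delta$. So (4) gives $x_{j+1}(r)=s$.

*The later positions.* Let $e_i=s-x_i(r)\ge0$, and suppose that $e_i>0$ for some $i>j$. Choose $i>j$ maximizing $e_i\prod_{k<i}\lambda_k$. Then $i\ge j+2$ and $e_{i-1}\le\lambda_{i-1}e_i$. If $i<n$, also $\lambda_ie_{i+1}\le e_i$. These inequalities say

$$y_{i-1}(r)\ge(1-\lambda_{i-1})s,\qquad y_i(r)\le(1-\lambda_i)s\quad(\text{if } i<n).$$

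We have $y_k(q)=(1-\lambda_k)X$ for $j<k<n$, and $\lambda_{i-1}\le\lambda_i$. So (P3) gives $\sigma_{i-1}\ge\sigma_i$. Moreover, $\sigma_{i-1}\ge\psi'((1-\lambda_{i-1})R)$. By (6), the chain's force on $x_i$ is at least $\Delta$. Then (4) gives $e_i=0$, a contradiction. ∎

### D.2 Proof of Theorem 2

Use the chain alone, with $M=\bar X=T+1$ and $\xi=\varepsilon/(K'T^4)$ for a large constant $K'$. Fix $t\le T$ and write $X=X_t$.

If $X<Z_{n_0}$, Lemma 4 gives $y_{n_0}\ge2Z_{n_0}^{-1/4}R$, so $F(q_t)\ge\varepsilon/K$.

Otherwise, consider the indices $i$ with $X<Z_i\le4X$. Each has $y_i=2h_iX\ge2\Lambda$, so $\psi(y_i)\ge h_iX$. The first of them has $Z_i\le5X/4$, so their $h_i$ sum to at least $\log(16/5)>1$. By (5), $F(q_t)\ge\varepsilon/(KX^{1+\eta})$.

For $K'$ large, Lemma 3 transfers these bounds to $\delta_t$ and gives $\delta_0\le\varepsilon$. It also gives the loss bound. The price bound follows from (2) and $s(q_t)\le t+1$. ∎

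### D.3 Proof of Theorem 3

The gadget has three parts. A short chain moves the market to polylogarithmic height. Because we do not control the chain afterwards, a *filter* converts its output into a signal that stays on for a long interval and then switches off permanently. That signal starts a *rotor*, which reuses three blocks of outcomes until time $T$.

Let $T$ be large and $W=\log^2T$. We consider only times $t\le T$. A quantity is *negligible* if it is smaller than every fixed power of $1/T$. All weights and force margins below are at least $T^{-K}$.

**Construction.** Let $\phi$ be the profile with

$$\phi'(y)=\frac1{1+e^{(W-y)/\Lambda}}-\frac1{1+e^{W/\Lambda}}.$$

Since $w|y(r)|\le4$, the slope of a $\phi$-term with argument $y=y(q)$ satisfies

$$-e^{-W/\Lambda}\le\sigma\le\min\bigl(1,2e^{(y-W)/\Lambda}\bigr),\qquad\sigma\ge\tfrac13\ \text{ if }y\ge W. \tag{8}$$

Take the chain with $\varepsilon=\eta=1$ and $\bar X=10W$, and write $z_0=x_n$. Put

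$$b=\Delta/8,\qquad J=\lceil\log_2(1/b)\rceil,\qquad Y=2^J(1/b+6W),\qquad\zeta=\frac1{100\Lambda Y}.$$

Let $\theta=10^{-3}$, $\beta=\theta/50$ and $P=\lceil3\log T\rceil+2$. By Hoeffding's inequality and a union bound, for some $k=O(\log P)$ there are $u_1,\dots,u_{P+2}\in\{\pm1\}^k$ with $|\langle u_i,u_{i'}\rangle|\le\theta k$ for $i\ne i'$.

Add positions $z_1,\dots,z_J$, a position $g$, and three blocks $B_i$ of $k$ positions each, indexed modulo 3. All start at $0$. For the rest of the proof, write

$$v_i=\langle u_i,B_i\rangle/k,\qquad y_i=v_i-\theta(v_{i+1}+v_{i+2}+4g),\qquad\alpha_i=b\zeta^{2J+2}\beta^i .$$

Add the following terms to the chain:

$$\begin{aligned}
\text{filter:}\quad&\sum_{j=0}^Jb\zeta^{2j}\psi(z_j)+\sum_{j=1}^Jb\zeta^{2j-1}\phi(z_{j-1}-z_j/Y),\\
\text{starter:}\quad&b\zeta^{2J+1}\phi\Bigl(z_J-\frac{v_1+v_2+v_3+7g}{10Y}\Bigr),\\
\text{rotor:}\quad&\sum_{i=1}^P\alpha_i\phi(y_i).
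\end{aligned}$$

Apply Lemma 3 with $\varepsilon=1$, $M=T+1$ and $\xi=e^{-W}$. Every state up to time $T$ is covered. Since $n$, $J$, $k$ and $\log Y$ are all $O(\log\log T)$, so is $d$, and every weight is at least $T^{-K}$.

**Step 1: the chain.** Call $z_j$ *high* if $z_j\ge2W$ and *low* if $z_j\le W/2$. A statement holds *on* an interval if it holds whenever $X_t$ lies in that interval.

The added terms have total weight at most $\Delta/4$, so Lemma 4 gives $z_0=X_t$ on $[R,10W]$. By (2), $\delta_0\le1$, so Theorem 1 gives $\delta_t\le2/X_t$. Hence $\psi(z_0)\le3$ on $[1/b,\infty)$, and $z_0$ is low there.

**Step 2: the filter.** For $1\le j\le J$, the force on $z_j$ is $b\zeta^{2j}(100\Lambda\sigma'-\sigma-\zeta\sigma'')$. Here $\sigma'$, $\sigma$ and $\sigma''$ are the slopes of the preceding $\phi$-term, of $\psi(z_j)$, and of the following $\phi$-term. By (4), (8), (P1), (P2) and $\psi'(1)\ge1/(2\Lambda)$:

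- If $z_{j-1}$ is high and $X_t\le Y$, then $z_j$ rises by $s$.
- If $z_j\le-3$, then $z_j$ rises by $s$. Hence $z_j\ge-4$ always.
- If $z_{j-1}$ is low and $z_j\ge3$, then $z_j$ falls by $s$.

Suppose $z_{j-1}$ is high on a possibly empty interval $[U,S]$, with $U\ge1$ and $S\le Y$. The first two rules give, by induction on $t$,

$$z_j\ge\min(X_t,\,2S-X_t)-U-5\qquad\text{on }[U,\infty). \tag{9}$$

Starting from Step 1, induction on $j$ using (9) shows that

$$z_j\text{ is high on }[(3j+2)W,\ (3j+8+2^j)W]. \tag{10}$$

Next, put $U_j=1/b+1+7jW$. We claim that there is $S_j\le2^j(1/b+6W)-6W$ such that

$$z_j\text{ is high on }[U_j,S_j]\text{ and low on }[S_j+2W,\infty). \tag{11}$$

For $j=0$, take $S_0=1/b$, so that the first interval is empty. For $j\ge1$, (9) shows that $z_j$ is high on $[U_j,S_{j-1}+2W+1]$. If the height never reaches $S_{j-1}+2W$, take this number as $S_j$.

Otherwise, let $t'$ be the first time it does, and put $S_j=X_{t'}+(z_j(q_{t'})-2W)_+$. From time $t'$, the position $z_j$ falls by $s$ in each step until it is below 3, and it then stays below 4. This gives (11). Finally, $S_j\le2X_{t'}\le2S_{j-1}+6W$, which completes the induction.

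Set $U=U_J$ and $S=\max(S_J,2^JW)\le Y$. By (10) and (11), $z_J$ is high on $[U,S]$ and low on $[S+2W,\infty)$. Moreover, $U+W=o(S)$ as $T\to\infty$.

**Step 3: starting the rotor.** On $[U,S]$, the starter has slope at least $1/3$. Its force exceeds the rotor's on $g$ and on every block position. Each such step therefore moves $g$ by $s$, and $B_i$ by $su_i$ for $i=1,2,3$.

Let $t_1$ be the first time with $X_t\ge S+2W$, if there is one. The other steps before $t_1$ have total span at most $U+2W+2$. Hence, from height $S$ until time $t_1$, each of $v_1,v_2,v_3,g$ is $(1-o(1))X_t$.

Below we show that $g$ rises by $s$ in every step from $t_1$ on. Then $g\ge X_t/2$, so the starter's argument is at most $W/2$ and its force is negligible.

**Step 4: phases of the rotor.** Put $Q=2\Lambda\log(1/\beta)$. Suppose $y_i\ge W$. Term $i$ then exerts a force of magnitude at least $\theta\alpha_i/(3k)$ on every block position, and at least $\theta\alpha_i$ on $g$.

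Consider all later terms, together with those earlier terms $i'$ for which $y_{i'}\le W-Q(i-i')$. By (8), they have $\sum\alpha_{i'}|\sigma_{i'}|\le6\beta\alpha_i$, up to a negligible error. Since $6\beta<\theta/6$, term $i$ *dominates* them: it determines the sign of their combined force on every rotor position.

We show inductively that phase $i$ begins at a time $t_i$, of height $X\ge S$, at which:

1. $v_i\ge X/2$ and $v_{i+1}\ge0.3X$.
2. $y_{i'}\le W-Q(i-i')$ for $1\le i'<i$.
3. Apart from steps of total span at most $U+2W+2+(i-1)(Q/\theta+1)$, every step so far moved each block by $\pm su_{i'}$ for some $i'\le\max(3,i+1)$.

Step 3 gives this for $i=1$. For $i\le P$, the exceptional span in condition 3 is at most $\theta S$. Near-orthogonality then gives $v_{i+2}\ge-2\theta X$ for $i\ge2$, and Step 3 gives the same bound for $i=1$. Each phase has two parts.

*The first part lasts while $y_i\ge W$.* Term $i$ dominates all other rotor terms. Each step moves $B_i$, $B_{i+1}$, $B_{i+2}$ and $g$ by $-su_i$, $su_{i+1}$, $su_{i+2}$ and $s$, respectively. Every earlier $y_{i'}$ changes by at most $(\theta+2\theta-4\theta)s=-\theta s$, so domination persists.

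The argument $y_i$ starts at no less than $(1/2-6\theta)X$ and falls by $(1+6\theta)s$ per step. When this part ends, its total span $\ell$ is therefore at least $0.49X$, and

$$v_{i+1}\ge0.3X+\ell\ge0.53(X+\ell),\qquad v_{i+2}\ge\ell-2\theta X\ge0.32(X+\ell). \tag{12}$$

*The second part lasts while $y_i>W-Q$.* As long as its total span is at most the constant $Q/\theta+1$, we have $y_{i+1}\ge W$ by (12). We also have $y_{i'}\le W-Q(i+1-i')$ for $i'<i$, because the first part lowered these arguments by at least $\theta\ell$. So term $i+1$ dominates all other rotor terms except term $i$, whose slope is nonnegative up to a negligible error.

Every position that terms $i$ and $i+1$ push in the same direction therefore moves in that direction. This includes $g$. It also includes the coordinates of $B_i$ where $u_{i+3}=-u_i$, which form a fraction at least $(1-\theta)/2$ of the block. Hence $v_i$ rises by at most $\theta s$, and $y_i$ falls by at least $\theta s$.

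The second part thus has total span at most $Q/\theta+1$. When it ends, conditions 2 and 3 hold for $i+1$, and (12) gives condition 1.

**Step 5: the gap.** Each completed phase multiplies the height by at least $1.49$. Since $X_T\le T+1$, phase $P$ does not begin by time $T$, so all terms used above exist.

If $X_T\le S$, then some $z_j(q_T)\ge R$, by Step 1, (10) and (11). If $X_T>S$ and phase 1 has not begun, then $y_2(q_T)\ge2W$ by Step 3. Throughout phase $i$ we have $v_{i+1}\ge0.3X_t$, so $y_{i+1}\ge2W$.

In every case one term gives $F(q_T)\ge T^{-K}$. By Lemma 3, $\delta_T$ differs from $F(q_T)$ by a negligible amount. After enlarging $K$, both claims follow from $\delta_0\le1$ and (2). ∎
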